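# Characterization of Matrices Satisfying the Reverse Order Law for Products of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Kędzierski's constructive characterization of the reverse order law for the Moore–Penrose pseudoinverse from two factors to any number of real or complex factors. When all factors but one are fixed, we construct every solution for the remaining factor. The data are four compatible subspaces, an invertible solution of a Stein-type equation, and further parameters that may be chosen generically. For the middle factor $B$ of $ABC$ we determine exactly which products and which ranks of $B$ occur. Here the singular vectors of the two-factor theory are supplemented by Krylov chains. If at least two fixed factors stand on one side of the unknown one, the situation changes. The column spaces (or row spaces) of the solutions of a given rank can then form any real projective algebraic set up to homeomorphism, and deciding whether such a solution exists is $\exists\mathbb R$-complete.

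## 1 Introduction

Let $\mathbb K=\mathbb R$ or $\mathbb C$. The pseudoinverse $A^+$ of a matrix $A$ over $\mathbb K$ is the only solution $X$ of the Penrose equations [1]
$$AXA=A,\qquad XAX=X,\qquad (AX)^*=AX,\qquad (XA)^*=XA .$$
We study the reverse order law
$$(A_1\cdots A_n)^+=A_n^+\cdots A_1^+ . \tag{1.1}$$
Greville [2] showed that for two factors it amounts to the inclusions of column spaces $\mathcal C(A^*AB)\subset\mathcal C(B)$ and $\mathcal C(BB^*A^*)\subset\mathcal C(A^*)$. Kędzierski [3] turned this test into a construction.

**Theorem 1.1 (Kędzierski).** *The equality $(AB)^+=B^+A^+$ holds if and only if there are reduced SVDs $A=U_A\Sigma_AV_A^*$ and $B=U_B\Sigma_BV_B^*$, with singular values in some order, such that $V_A^*U_B=\begin{bmatrix}Q&0\\0&0\end{bmatrix}$ with $Q$ unitary or empty.*

Thus all solutions $B$ are assembled from singular vectors and null vectors of $A$, and every rank of $B$ is possible.

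Longer products cannot be handled by applying Theorem 1.1 repeatedly. For example, let
$$A=\begin{bmatrix}1&0&0\end{bmatrix},\quad B=\begin{bmatrix}1&1\\1&1\\1&2\end{bmatrix},\quad C=\begin{bmatrix}1\\0\end{bmatrix},\quad\text{so that}\quad B^+=\frac12\begin{bmatrix}2&2&-2\\-1&-1&2\end{bmatrix}. \tag{1.2}$$
Then $(ABC)^+=C^+B^+A^+=1$, although the law fails for both $AB$ and $BC$.

Hartwig [4] found criteria for $n=3$. One of them says that $Q=CC^+B^+A^+A$ is a $\{1,2\}$-inverse of $P=A^+ABCC^+$, and that $A^*APQ$ and $QPCC^*$ are Hermitian. His criteria were sharpened in [5]. Tian [6] gave a rank criterion for every $n$; see also [7]. The recent papers [8, 9] deal with two factors. These results test a given tuple of matrices. We know of no earlier construction of all solutions for $n\ge3$.

Fix all factors except $B=A_j\in\mathbb K^{p\times q}$, and let the product have size $m\times k$. Put
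$$L=A_1\cdots A_{j-1},\quad L'=A_{j-1}^+\cdots A_1^+,\quad R=A_{j+1}\cdots A_n,\quad R'=A_n^+\cdots A_{j+1}^+ .$$
Empty products are identity matrices. A *frame* consists of four matrices with orthonormal columns,
$$U\in\mathbb K^{p\times s},\quad V\in\mathbb K^{q\times s},\quad W\in\mathbb K^{m\times r},\quad Z\in\mathbb K^{k\times r}.$$
They will span the column and row spaces of $B$ and of the product. Put $\Phi=LUU^*L'$ and $\Gamma=R'VV^*R$. Section 2 attaches to a frame two orthogonal projections $E_1,E_2$ and an integer $t$. The frame is called *admissible* if $t\ge0$ and the range inclusions (2.2) hold.

**Theorem 1.2.** *Let $n\ge2$ and $1\le j\le n$, and fix arbitrary factors $A_i$ for $i\ne j$. Take a frame and an invertible $Y\in\mathbb K^{r\times r}$, and put $X=ZYW^*$. The following conditions are equivalent.*

i) *There is a matrix $B=A_j$ with $\mathcal C(B)=\mathcal C(U)$ and $\mathcal C(B^*)=\mathcal C(V)$ for which both sides of (1.1) equal $X$.*

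ii) *The frame is admissible, and for some $\Lambda\in\mathbb K^{k\times t}$ and $\Xi\in\mathbb K^{t\times m}$,*
$$E_2(X-\Gamma X\Phi)E_1=\Lambda\Xi. \tag{1.3}$$

*When they hold, the matrices $B$ in i) are exactly those produced by Construction 3.4. Every solution $A_j$ of (1.1) arises in this way from some frame and some $Y$.*

For a given frame and a given $\Lambda$, equation (1.3) is a homogeneous linear system in $(Y,\Xi)$. Once an invertible $Y$ is found, the construction cannot fail.

For the middle factor of three, the possible outcomes can be read off from the fixed factors. A *chain* of a matrix $S$ is a sequence $x,Sx,\dots,S^lx$ with $l\ge0$.

**Theorem 1.3.** *Let $A\in\mathbb K^{m\times p}$ and $C\in\mathbb K^{q\times k}$, and put $n_A=\dim\mathcal N(A)$ and $n_C=\dim\mathcal N(C^*)$. Let $M\in\mathbb K^{m\times k}$ have rank $r$, with $\mathcal C(M)\subset\mathcal C(A)$ and $\mathcal C(M^*)\subset\mathcal C(C^*)$. Put*
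$$\delta_A=\operatorname{rank}[\,M\ \ AA^*M\,]-r,\qquad \delta_C=\operatorname{rank}[\,M^*\ \ C^*CM^*\,]-r .$$
*The following conditions are equivalent.*

i) *$M=ABC$ for some $B$ with $(ABC)^+=C^+B^+A^+$.*

ii) *$\delta_A\le n_C$ and $\delta_C\le n_A$.*

iii) *$\mathcal C(M)$ is spanned by left singular vectors of $A$ and at most $n_C$ chains of $AA^*$, and $\mathcal C(M^*)$ is spanned by right singular vectors of $C$ and at most $n_A$ chains of $C^*C$.*

*When they hold, the ranks of the matrices $B$ in i) are exactly the integers $s$ with*
$$r+\delta_A+\delta_C\le s\le\min(p,\ q,\ r+n_A+n_C). \tag{1.4}$$

Theorem 1.1 corresponds to $C=I$, where $\mathcal C(M)$ needs no chains (Remark 7.2). The last result shows that, in every other position, finding a frame that works is an intrinsically hard problem.

**Theorem 1.4.**

i) *Let $\mathcal V$ be the set of common zeros, on the unit sphere of $\mathbb R^d$, of finitely many real polynomials of degree at most two. There are matrices $A,B$ and an integer $s$ with the following property. The column spaces of the square matrices $C$ of rank $s$ satisfying $(ABC)^+=C^+B^+A^+$ form a subset of the Grassmannian homeomorphic to $\mathcal V$.*

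ii) *Fix $n\ge2$ and $j$. If at most one factor stands on each side of $A_j$, then (1.1) has solutions $A_j$ of every rank $s\le\min(p,q)$. For every other pair $(n,j)$, deciding whether a solution of a given rank exists is $\exists\mathbb R$-complete, and hence NP-hard. Here the fixed factors have entries in $\mathbb Q$, or in $\mathbb Q(i)$ if $\mathbb K=\mathbb C$, and sizes are given in unary.*

Table 1 compares the cases.

| | $AB$, unknown $B$ | $ABC$, unknown $B$ | $ABC$, unknown $C$ |
|---|---|---|---|
| column space of the product | spanned by singular vectors of $A$ | spanned by singular vectors of $A$ and at most $n_C$ chains | can vary over any real projective algebraic set |
| solution of a given rank | always exists | always exists | existence is $\exists\mathbb R$-complete |

*Table 1: Two and three factors.*

We treat (1.1) as the problem of completing a matrix when parts of it and of its inverse are prescribed. Problems of this type were studied in [10, 11]. Equation (1.3) is a displacement rank condition in the sense of [12]. Theorem 1.4 i) is in the spirit of Mnëv's universality theorem [13].

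## 2 Notation

We write $\mathcal C(A)$ for the column space, $\mathcal N(A)$ for the null space, and $A^*$ for the conjugate transpose. Empty matrices are allowed. A left (right) singular vector of $A$ is a unit eigenvector of $AA^*$ (of $A^*A$) with a non-zero eigenvalue. *Generic* means outside the zero set of a non-zero polynomial.

We use two standard facts. First, $(HJ)^+=J^+H^+$ if $H$ has full column rank and $J$ has full row rank. Second, the matrices $B$ with $\mathcal C(B)=\mathcal C(U)$ and $\mathcal C(B^*)=\mathcal C(V)$ are the matrices $UTV^*$ with $T$ invertible, and then $B^+=VT^{-1}U^*$.

Given a frame, put
$$F=LU,\qquad F'=U^*L',\qquad G=V^*R,\qquad G'=R'V,$$
so that $\Phi=FF'$ and $\Gamma=G'G$. Given an invertible $Y$, put $X=ZYW^*$ and $M=X^+=WY^{-1}Z^*$. Then $B=UTV^*$ satisfies condition i) of Theorem 1.2 if and only if
$$FTG=M,\qquad G'T^{-1}F'=X. \tag{2.1}$$
The range inclusions required of an admissible frame are
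$$\mathcal C(W)\subset\mathcal C(F)\cap\mathcal C(F'^*),\qquad \mathcal C(Z)\subset\mathcal C(G^*)\cap\mathcal C(G'). \tag{2.2}$$
Let $E_1$ and $E_2$ be the orthogonal projections onto $\{x:\Phi x\in\mathcal C(W)\}$ and $\{y:\Gamma^*y\in\mathcal C(Z)\}$, respectively. Define
$$\phi=\operatorname{rank}[\Phi\ \ W],\quad \phi'=\operatorname{rank}[\Phi^*\ W],\quad \gamma=\operatorname{rank}[\Gamma^*\ Z],\quad \gamma'=\operatorname{rank}[\Gamma\ \ Z],$$
$$d_1=\max(\operatorname{rank}F-\phi,\ \operatorname{rank}G'-\gamma'),\qquad d_2=\max(\operatorname{rank}F'-\phi',\ \operatorname{rank}G-\gamma),$$
$$t=s+r-\phi-\gamma-d_1-d_2 .$$
These depend only on the frame. Finally, let
$$\Omega=\begin{bmatrix}\Phi&M\\X&\Gamma\end{bmatrix},\qquad \omega=\operatorname{rank}\Omega,\qquad \rho=\operatorname{rank}E_2(X-\Gamma X\Phi)E_1 .$$
For $t\ge0$, equation (1.3) holds for some $\Lambda,\Xi$ exactly when $\rho\le t$.

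## 3 Sufficient Condition

The matrix $\Omega$ involves both $Y$ and $Y^{-1}$, but its rank is governed by an expression linear in $Y$.

**Lemma 3.1.** *We have $\omega=\phi+\gamma-r+\rho$. Hence $\rho\le t$ if and only if $\omega+d_1+d_2\le s$.*

*Proof.* We count the solutions of $\Phi x+My=0$, $Xx+\Gamma y=0$. The first equation holds if and only if $x\in\mathcal C(E_1)$ and $y=-X\Phi x+y_0$ with $y_0\in\mathcal N(Z^*)$. The second equation then reads
$$(X-\Gamma X\Phi)x+\Gamma y_0=0 .$$
The orthogonal complement of $\Gamma\,\mathcal N(Z^*)$ is $\mathcal C(E_2)$. So a suitable $y_0$ exists if and only if $E_2(X-\Gamma X\Phi)x=0$. It is then unique modulo $\mathcal N(Z^*)\cap\mathcal N(\Gamma)$, a space of dimension $k-\gamma$. Moreover, $\mathcal C(E_1)=\mathcal N((I-WW^*)\Phi)$ has dimension $m-(\phi-r)$. Therefore
$$\dim\mathcal N(\Omega)=(m-\phi+r-\rho)+(k-\gamma),$$
which gives the claim. ∎

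Fix a rank decomposition $\Omega=P_0Q_0$. We consider factorizations $\Omega=PQ$ of the form
$$P=[\,P_0\ \ P_e\ \ 0\,]=\begin{bmatrix}P_1\\P_2\end{bmatrix},\qquad Q=\begin{bmatrix}Q_0\\0\\Q_e\end{bmatrix}=[\,Q_1\ \ Q_2\,]. \tag{3.1}$$
The three blocks have sizes $\omega,e_1,e_2$, with $\omega+e_1+e_2=s$. The matrix $P_1$ has $m$ rows, and $Q_1$ has $m$ columns. We require that
$$\mathcal C(P_1)=\mathcal C(F),\quad \mathcal C(P_2)=\mathcal C(G'),\quad \mathcal C(Q_1^*)=\mathcal C(F'^*),\quad \mathcal C(Q_2^*)=\mathcal C(G^*). \tag{3.2}$$

**Lemma 3.2.** *Assume (2.2). Matrices $P_e,Q_e$ satisfying (3.2) exist if and only if $e_1\ge d_1$ and $e_2\ge d_2$. In that case (3.2) holds when the columns of $P_e$ are generic in $\mathcal C(F)\times\mathcal C(G')$ and the columns of $Q_e^*$ are generic in $\mathcal C(F'^*)\times\mathcal C(G^*)$.*

*Proof.* We have $\mathcal C(P_0)=\mathcal C(\Omega)$. So the upper block of $P_0$ has column space $\mathcal C([\Phi\ W])\subset\mathcal C(F)$, of dimension $\phi$. The lower block has column space $\mathcal C([\Gamma\ Z])\subset\mathcal C(G')$, of dimension $\gamma'$. The two blocks of $P_e$ are chosen independently, and they must complete these spaces to $\mathcal C(F)$ and $\mathcal C(G')$. This is possible exactly when $e_1\ge d_1$, and then a generic choice works. The same argument applied to $\Omega^*$ handles $Q_e$. ∎

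The next lemma is a form of Witt's extension theorem for a dual pair of spaces. We include a proof.

**Lemma 3.3.** *Let $H,P\in\mathbb K^{a\times s}$ and $J,Q\in\mathbb K^{s\times a}$ satisfy $HJ=PQ$, $\mathcal C(H)=\mathcal C(P)$ and $\mathcal N(J)=\mathcal N(Q)$. The solutions of $HT=P$, $TQ=J$ are exactly the matrices*
$$T=H^+P+(I-H^+H)\bigl(JQ^++K(I-QQ^+)\bigr),\qquad K\in\mathbb K^{s\times s}. \tag{3.3}$$
*For generic $K$, the matrix $T$ is invertible.*

*Proof.* Since $HH^+P=P$ and $JQ^+Q=J$, every matrix (3.3) is a solution. Conversely, a solution $T$ is given by (3.3) with $K=T$. It remains to find one invertible solution.

The rule $Qx\mapsto Jx$ defines a bijection $T:\mathcal C(Q)\to\mathcal C(J)$ with $HT=P$ on $\mathcal C(Q)$. It maps $\mathcal C(Q)\cap\mathcal N(P)$ onto $\mathcal C(J)\cap\mathcal N(H)$. Since $\dim\mathcal N(P)=\dim\mathcal N(H)$, it extends to a bijection
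$$\mathcal C(Q)+\mathcal N(P)\to\mathcal C(J)+\mathcal N(H)$$
that maps $\mathcal N(P)$ onto $\mathcal N(H)$. These two sums are the preimages of $\mathcal C(PQ)$ under $P$ and under $H$.

Complete a basis of $\mathcal C(PQ)$ to a basis of $\mathcal C(P)=\mathcal C(H)$. For each added vector, let $T$ send a chosen $P$-preimage to a chosen $H$-preimage. This gives an invertible solution on all of $\mathbb K^s$. ∎

**Construction 3.4.** Take an admissible frame and an invertible $Y$ with $\rho\le t$.

1. Choose $e_1\ge d_1$ and $e_2\ge d_2$ with $e_1+e_2=s-\omega$.
2. Choose $P_e,Q_e$ satisfying (3.2).
3. Using (3.3), choose invertible matrices $T_1,T_2$ with
$$FT_1=P_1,\quad T_1Q_1=F',\qquad G'T_2=P_2,\quad T_2Q_2=G. \tag{3.4}$$
4. Put $B=UT_1T_2^{-1}V^*$.

**Theorem 3.5.** *Each step of Construction 3.4 can be carried out, whatever choices were made in the preceding steps. The resulting matrix $B$ satisfies condition i) of Theorem 1.2.*

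*Proof.* Steps 1 and 2 are possible by Lemmas 3.1 and 3.2. The equality $PQ=\Omega$ says that
$$P_1Q_1=FF',\qquad P_1Q_2=M,\qquad P_2Q_1=X,\qquad P_2Q_2=G'G .$$
By the first and last of these and by (3.2), Lemma 3.3 applies to both systems in (3.4). For $T=T_1T_2^{-1}$ we obtain $FTG=P_1Q_2=M$ and $G'T^{-1}F'=P_2Q_1=X$. This is (2.1). ∎

## 4 Parametrization of Factorizations

Up to a change of basis, every factorization of $\Omega$ has the form (3.1).

**Lemma 4.1.** *Let $\Omega=P_0Q_0$ be a rank decomposition. Let $\Omega=\widehat P\widehat Q$, where $\widehat P$ has $s$ columns. Then there is an invertible $S$ such that $P=\widehat PS$ and $Q=S^{-1}\widehat Q$ have the form (3.1).*

*Proof.* Take as the columns of $S$ bases of the following three spaces, in this order:

- a complement of $\mathcal C(\widehat Q)\cap\mathcal N(\widehat P)$ in $\mathcal C(\widehat Q)$, which has dimension $\omega$;
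- a complement of $\mathcal C(\widehat Q)+\mathcal N(\widehat P)$ in $\mathbb K^s$;
- the space $\mathcal N(\widehat P)$.

Then the third block of $\widehat PS$ and the second block of $S^{-1}\widehat Q$ vanish. The first blocks therefore form a rank decomposition of $\Omega$. Any two rank decompositions differ by an invertible $\omega\times\omega$ matrix, so a change of the first basis turns these blocks into $P_0$ and $Q_0$. ∎

## 5 Necessary Condition

**Theorem 5.1.** *Suppose that $B$ satisfies condition i) of Theorem 1.2. Then the frame is admissible, $\rho\le t$, and $B$ is produced by Construction 3.4.*

*Proof.* Write $B=UTV^*$, so that (2.1) holds. Since $\mathcal C(W)=\mathcal C(M)=\mathcal C(X^*)$ and $\mathcal C(Z)=\mathcal C(M^*)=\mathcal C(X)$, we get (2.2). Equations (2.1) also give
$$\Omega=\begin{bmatrix}F\\G'T^{-1}\end{bmatrix}\begin{bmatrix}F'&TG\end{bmatrix}.$$
Apply Lemma 4.1 to this factorization. We obtain $P,Q$ of the form (3.1), with
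$$P_1=FS,\qquad P_2=G'T^{-1}S,\qquad Q_1=S^{-1}F',\qquad Q_2=S^{-1}TG .$$
These matrices satisfy (3.2). By Lemma 3.2, $e_1\ge d_1$ and $e_2\ge d_2$. By Lemma 3.1, $0\le\rho\le t$. Finally, $T_1=S$ and $T_2=T^{-1}S$ solve (3.4), and $T_1T_2^{-1}=T$. ∎

*Proof of Theorem 1.2.* Combine Theorems 3.5 and 5.1. For the last claim, take any solution $B$ of (1.1). Let $U,V$ come from a reduced SVD of $B$, and let $W,Z$ come from a reduced SVD $W\Sigma Z^*$ of the product. Put $Y=\Sigma^{-1}$. ∎

## 6 Equivalent Conditions for Three Factors

We first simplify (1.3) under a rank assumption that is automatic for the middle factor of three. Call a frame *regular* if
$$\operatorname{rank}F=\operatorname{rank}F'=\operatorname{rank}\Phi=:f,\qquad \operatorname{rank}G=\operatorname{rank}G'=\operatorname{rank}\Gamma=:g .$$

**Lemma 6.1.** *For any $n$ and $j$, a regular frame satisfying (2.2) has*
$$t=s+r-f-g,\qquad \rho=\operatorname{rank}(\beta Y\alpha-Y),$$
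*where $\alpha=W^*\Phi^+W$ and $\beta=Z^*\Gamma^+Z$.*

*Proof.* By regularity and (2.2), we have $\mathcal C(W)\subset\mathcal C(\Phi)\cap\mathcal C(\Phi^*)$ and $\mathcal C(Z)\subset\mathcal C(\Gamma)\cap\mathcal C(\Gamma^*)$. Hence $\phi=\phi'=f$, $\gamma=\gamma'=g$ and $d_1=d_2=0$. Also
$$\mathcal C(E_1)=\mathcal C(\Phi^+W)+\mathcal N(\Phi),\qquad \mathcal C(E_2)=\mathcal C((\Gamma^+)^*Z)+\mathcal N(\Gamma^*).$$
The matrix $X-\Gamma X\Phi$ vanishes on $\mathcal N(\Phi)$, and its adjoint vanishes on $\mathcal N(\Gamma^*)$. So $\rho$ is the rank of
$$Z^*\Gamma^+(X-\Gamma X\Phi)\Phi^+W=\beta Y\alpha-Y .\qquad ∎$$

Thus (1.3) becomes an $r\times r$ Stein equation whose right-hand side has rank at most $t$. If no product of an eigenvalue of $\alpha$ and an eigenvalue of $\beta$ equals $1$, each right-hand side determines a unique $Y$.

The existence of an invertible $Y$ is settled by a theorem of Silva and Zaballa [14, 15], due to Thompson [16] for $t=1$. Let $\alpha',\beta'$ be $r\times r$ matrices over a field, with invariant factors $a_1\mid\dots\mid a_r$ and $b_1\mid\dots\mid b_r$, trivial ones included. The theorem says that $\operatorname{rank}(\beta'-Y\alpha'Y^{-1})\le t$ for some invertible $Y$ if and only if
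$$a_i\mid b_{i+t}\quad\text{and}\quad b_i\mid a_{i+t}\qquad\text{for }1\le i\le r-t. \tag{6.1}$$

**Corollary 6.2.** *Take a regular admissible frame. Choose $\lambda\in\mathbb K$ such that $\alpha'=(\alpha-\lambda I)^{-1}$ and $\beta'=(I-\lambda\beta)^{-1}\beta$ exist. Then the frame belongs to a solution of (1.1) if and only if (6.1) holds.*

*Proof.* We have $\beta Y\alpha-Y=(I-\lambda\beta)(\beta'Y-Y\alpha')(\alpha-\lambda I)$. Apply Lemma 6.1 and Theorem 1.2. ∎

For the rest of this section, $L=A$, $L'=A^+$, $R=C$ and $R'=C^+$. Put $\mathcal F=\mathcal C(A^+AU)$ and $\mathcal G=\mathcal C(CC^+V)$.

**Lemma 6.3.** *Every frame is regular, with $f=\dim\mathcal F$ and $g=\dim\mathcal G$. The inclusions (2.2) hold if and only if $\mathcal C(W)\subset\mathcal C(A)$, $\mathcal C(Z)\subset\mathcal C(C^*)$, and*
$$\mathcal C(A^+W)+\mathcal C(A^*W)\subset\mathcal F,\qquad \mathcal C((C^+)^*Z)+\mathcal C(CZ)\subset\mathcal G. \tag{6.2}$$
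*If $W,Z$ are orthonormal bases of $\mathcal C(M),\mathcal C(M^*)$ for $M$ as in Theorem 1.3, then the left-hand sides in (6.2) have dimensions $r+\delta_A$ and $r+\delta_C$.*

*Proof.* The matrices $F=AU$, $F'^*=(A^+)^*U$ and $A^+AU$ have the same null space. So they have equal ranks, and $F$ is injective on $\mathcal C(F')$. This gives $\operatorname{rank}\Phi=f$.

The maps $A$ and $(A^+)^*$ are bijections $\mathcal C(A^*)\to\mathcal C(A)$, with inverses $A^+$ and $A^*$. They send $\mathcal F$ onto $\mathcal C(F)$ and $\mathcal C(F'^*)$, respectively. This proves the claim about the inclusions for $W$. Applying $A$ to the first sum in (6.2) gives $\mathcal C([W\ \ AA^*W])$, which has dimension $r+\delta_A$.

For the remaining claims, replace $A,U,W$ by $C^*,V,Z$. ∎

The following description of nearly invariant subspaces goes back to Kronecker's theory of matrix pencils.

**Lemma 6.4.** *Let $S$ be Hermitian, let $\mathcal W$ be a subspace, and put $\delta(\mathcal W)=\dim(\mathcal W+S\mathcal W)-\dim\mathcal W$. Then $\delta(\mathcal W)\le d$ if and only if $\mathcal W$ is spanned by eigenvectors of $S$ and at most $d$ chains of $S$.*

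*Proof.* Each chain contributes at most $1$ to $\delta(\mathcal W)$, and eigenvectors contribute nothing. For the converse, we show by induction on $\dim\mathcal W$ that $\delta=\delta(\mathcal W)$ chains suffice. If $\delta=0$, this is the spectral theorem.

If $\delta>0$, the space $\mathcal W_1=\{x\in\mathcal W:Sx\in\mathcal W\}$ has codimension $\delta$ in $\mathcal W$. Since $\mathcal W_1+S\mathcal W_1\subset\mathcal W$, we have $\delta_1:=\delta(\mathcal W_1)\le\delta$. By induction, $\mathcal W_1$ is spanned by eigenvectors and at most $\delta_1$ chains. Prolong each chain by one vector. The enlarged system spans $\mathcal W_1+S\mathcal W_1$, which has codimension $\delta-\delta_1$ in $\mathcal W$. Adding $\delta-\delta_1$ one-element chains gives $\mathcal W$. ∎

*Proof of Theorem 1.3.* Conditions ii) and iii) are equivalent by Lemma 6.4.

Assume i), and let $s=\operatorname{rank}B$. By Theorem 1.2 and Lemmas 6.1 and 6.3,
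$$f\ge r+\delta_A,\qquad g\ge r+\delta_C,\qquad f+g\le s+r .$$
Moreover, $s-f=\dim(\mathcal C(B)\cap\mathcal N(A))\le n_A$, and likewise $s-g\le n_C$. Hence $\delta_A\le f-r\le s-g\le n_C$, and symmetrically $\delta_C\le n_A$. The lower bound in (1.4) follows as well. The upper bound follows from the size of $B$ and Sylvester's inequality $r\ge s-n_A-n_C$.

Now assume ii). The interval (1.4) is not empty, because $r+\delta_A\le\operatorname{rank}A$ and $r+\delta_C\le\operatorname{rank}C$. Take any $s$ in it, and put
$$f=\max(r+\delta_A,\ s-n_A),\qquad g=\max(r+\delta_C,\ s-n_C).$$
Then $f\le\min(s,\operatorname{rank}A)$ and $g\le\min(s,\operatorname{rank}C)$. Also $f+g\le s+r$. Indeed, the four cases of this inequality are
$$r+\delta_A+\delta_C\le s,\qquad \delta_A\le n_C,\qquad \delta_C\le n_A,\qquad s\le r+n_A+n_C .$$

Let $W,Z$ be orthonormal bases of $\mathcal C(M),\mathcal C(M^*)$. Choose $\mathcal F\subset\mathcal C(A^*)$ and $\mathcal G\subset\mathcal C(C)$, of dimensions $f$ and $g$, satisfying (6.2). Let $\mathcal C(U)$ be the sum of $\mathcal F$ and an $(s-f)$-dimensional subspace of $\mathcal N(A)$. Let $\mathcal C(V)$ be the sum of $\mathcal G$ and an $(s-g)$-dimensional subspace of $\mathcal N(C^*)$. This frame is admissible.

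Since $\mathcal C(A^+W)\subset\mathcal C(U)$, we have $\Phi W=W$. As $\mathcal C(W)\subset\mathcal C(\Phi^*)$, it follows that $\alpha=W^*\Phi^+\Phi W=I$. In the same way $\Gamma Z=Z$ and $\beta=I$. So $\rho=0$ for every $Y$. Theorem 1.2 with $Y=(W^*MZ)^{-1}$ gives a matrix $B$ of rank $s$ as in i). ∎

**Remark 6.5.** All admissible frames for the middle factor can now be listed.

1. Choose $\mathcal C(W)$ and $\mathcal C(Z)$ as in Theorem 1.3 iii).
2. Choose $\mathcal F\subset\mathcal C(A^*)$ and $\mathcal G\subset\mathcal C(C)$ satisfying (6.2).
3. Let $\mathcal C(U)$ be the sum of a subspace of $\mathcal N(A)$ and the graph of a linear map $\mathcal F\to\mathcal N(A)$. Build $\mathcal C(V)$ from $\mathcal G$ and $\mathcal N(C^*)$ in the same way. The two spaces must have a common dimension $s\ge f+g-r$.

Corollary 6.2 tells exactly which of these frames carry solutions, and Construction 3.4 produces all of those solutions.

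**Corollary 6.6.** *For all $A,C$ and all $s\le\min(p,q)$, there is a matrix $B\in\mathbb K^{p\times q}$ of rank $s$ with $(ABC)^+=C^+B^+A^+$.*

*Proof.* Put $r=\min(s,\operatorname{rank}A,\operatorname{rank}C)$. Take $M=WZ^*$, where $W$ consists of $r$ orthonormal left singular vectors of $A$, and $Z$ of $r$ orthonormal right singular vectors of $C$. Then $\delta_A=\delta_C=0$, and (1.4) holds. ∎

## 7 Miscellaneous

**Example 7.1.** Take $A$ and $C$ from (1.2), and the frame
$$U=\begin{bmatrix}1/\sqrt2&0\\1/\sqrt2&0\\0&1\end{bmatrix},\qquad V=I_2,\qquad W=Z=1 .$$
Then $\alpha=2$, $\beta=1$ and $t=r=1$, so every $Y\neq0$ is allowed. For $Y=1$, take $P=\Omega=\begin{bmatrix}1/2&1\\1&1\end{bmatrix}$ and $Q=I$. Construction 3.4 gives
$$T_1=\begin{bmatrix}1/\sqrt2&\sqrt2\\0&x\end{bmatrix},\qquad T_2=\begin{bmatrix}1&1\\y&0\end{bmatrix},\qquad B=\begin{bmatrix}1&-1/(2y)\\1&-1/(2y)\\x&-x/y\end{bmatrix},\qquad xy\ne0 .$$
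The choice $x=1$, $y=-1/2$ is (1.2). The principal angle between $\mathcal C(A^*)$ and $\mathcal C(B)$ is $\pi/4$. For two factors, Theorem 1.1 allows only the angles $0$ and $\pi/2$.

**Remark 7.2.** We recover Theorem 1.1 by taking $C=I$. Then $g=s$ and $\beta=I$. The condition $t=r-f\ge0$ forces $f=r$ and $t=0$. So $\mathcal F=\mathcal C(A^+W)=\mathcal C(A^*W)$, and this space is invariant under $A^*A$.

The Stein equation becomes $\alpha=I$, which means $\Phi=WW^*$. Hence $A^+AUU^*x=x$ for $x\in\mathcal F$, and comparing norms gives $\mathcal F\subset\mathcal C(B)$. Thus $\mathcal C(B)$ is the sum of a subspace of $\mathcal N(A)$ and of $\mathcal F=\mathcal C(A^*)\cap\mathcal C(B)$, and $\mathcal F$ is spanned by right singular vectors of $A$.

The same argument for $B^*A^*$ shows that $\mathcal F$ is spanned by left singular vectors of $B$. This gives the SVDs in Theorem 1.1. The converse follows by multiplying these SVDs.

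## 8 Geometry of the Solution Set

We now fix $A$ and $B$ and solve for $C$. For a Hermitian matrix $\Psi$, a subspace $\mathcal S$ is *$\Psi$-isotropic* if $x^*\Psi y=0$ for all $x,y\in\mathcal S$. In this section, *rational* means with entries in $\mathbb Q$, or in $\mathbb Q(i)$ if $\mathbb K=\mathbb C$.

**Lemma 8.1.** *Let $\Delta,\Psi\in\mathbb K^{N\times N}$ be Hermitian, with $\Delta$ and $\Delta+\Psi$ positive definite. There are matrices $A,B$, where $B$ has $2N$ columns, such that*
$$(ABC)^+=C^+B^+A^+\iff \mathcal C(C)=\mathcal S\times\{0\}\ \text{ for a $\Delta$-invariant, $\Psi$-isotropic }\mathcal S\subset\mathbb K^N .$$
*If $\Delta,\Psi$ are rational, then rational $A,B$ can be computed in polynomial time.*

*Proof.* Choose $J_0\in\mathbb K^{\mu\times N}$ with $J_0^*J_0=\Delta+\Psi$. Put $H_0=J_0\Delta^{-1}$ and $\Pi=2(I-H_0^*J_0)$. Both $J_0$ and $H_0$ have full column rank. Let
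$$B_1=\begin{bmatrix}I&-\Pi\\I&I-\Pi\end{bmatrix},\qquad B_1^{-1}=\begin{bmatrix}I-\Pi&\Pi\\-I&I\end{bmatrix},\qquad D=B_1^{-1}\begin{bmatrix}I&0\\0&\frac12I\end{bmatrix}B_1 .$$
The upper left block of $D$ is $D_{11}=I-\frac12\Pi=H_0^*J_0$. Define
$$J=\begin{bmatrix}J_0&J_1\\0&I\\0&I\end{bmatrix},\qquad H=\begin{bmatrix}H_0&H_1\\0&H_2\\0&0\end{bmatrix},$$
where $J_1=(H_0^+)^*D_{12}$, $H_1^*=D_{21}J_0^+$ and $H_2^*=D_{22}-H_1^*J_1$. Then $H^*J=D$.

Let the columns of $K$ be a basis of $\mathcal N(H^*)$. Since $D$ is invertible, so is $A_0=[\,JB_1^{-1}\ \ K\,]$. Put
$$\Theta=\begin{bmatrix}I_N&0&0&0\\0&I_N&0&I_N\\0&0&I_\mu&0\end{bmatrix},\qquad A=A_0\Theta,\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}\in\mathbb K^{(3N+\mu)\times2N}.$$
Then $AB=J$. Also $A^+=\Theta^*\operatorname{diag}(I,\tfrac12I,I)A_0^{-1}$ and $B^+=[\,B_1^{-1}\ \ 0\,]$. Therefore
$$B^+A^+A_0=[\,DB_1^{-1}\ \ 0\,]=H^*A_0,$$
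that is, $B^+A^+=H^*$.

Write $C=UC_0$, where $U$ has orthonormal columns and $C_0$ has full row rank. The matrix $JU$ has full column rank, so
$$(ABC)^+=C_0^+(JU)^+,\qquad C^+B^+A^+=C_0^+(HU)^* .$$
Since $C_0^+$ is injective, the law holds if and only if $(JU)^+=(HU)^*$. Equivalently,
$$U^*DU=I\quad\text{and}\quad\mathcal C(HU)=\mathcal C(JU).$$

By the last block rows of $J$ and $H$, the second condition forces $U=\begin{bmatrix}U_0\\0\end{bmatrix}$. It then says that $\mathcal C(J_0\Delta^{-1}U_0)=\mathcal C(J_0U_0)$, that is, that $\mathcal S=\mathcal C(U_0)$ is $\Delta$-invariant. Since $D_{11}=I+\Delta^{-1}\Psi$, the first condition says that $(\Delta^{-1}U_0)^*\Psi U_0=0$. For invariant $\mathcal S$, this is isotropy.

It remains to treat rational data. Gaussian elimination writes $\Delta+\Psi=\sum_i c_iv_iv_i^*$ with rational vectors $v_i$ and positive rational numbers $c_i$. A positive rational $u/v=uv/v^2$ is a sum of $O(\log(2uv))$ rational squares, by the binary expansion of $uv$. This gives a rational $J_0$ in polynomial time. All other steps are rational linear algebra. ∎

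*Proof of Theorem 1.4 i).* Use coordinates $x_0,\dots,x_d$ on $\mathbb K^{d+1}$. Let $\Psi_1,\dots,\Psi_\ell$ be the Hermitian matrices of the following forms:

- the form $\Psi_1=\operatorname{diag}(-1,I_d)$;
- the homogenizations to degree two of the given polynomials;
- if $\mathbb K=\mathbb C$, the forms $\operatorname{Im}(\bar x_0x_i)$ for $1\le i\le d$.

A $\Psi_1$-isotropic subspace meets the hyperplane $x_0=0$ trivially, so it has dimension at most one. The lines isotropic for all $\Psi_i$ are exactly the lines spanned by $(1,y)$ with $y\in\mathcal V$. Put $\Psi_0=\Psi_1$.

Let $\mathbb K^N$ be the direct sum of $2\ell+1$ copies of $\mathbb K^{d+1}$, labelled $0,1,\dots,\ell$ and $1',\dots,\ell'$. Define $\Psi$ by blocks: it has $\Psi_i$ in position $(i,i)$, the identity in all positions $(i,h')$ and $(h',i)$, and zero elsewhere. Let $\Delta$ act on the copies by distinct integers larger than $\|\Psi\|$. Take $A,B$ from Lemma 8.1, and put $s=1+\ell(d+1)$.

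The $\Delta$-invariant subspaces are the sums
$$\mathcal S=\mathcal S_0\oplus\dots\oplus\mathcal S_\ell\oplus\mathcal S'_1\oplus\dots\oplus\mathcal S'_\ell$$
of subspaces of the copies. Regard all the summands as subspaces of $\mathbb K^{d+1}$, and put $\mathcal X=\mathcal S_0+\dots+\mathcal S_\ell$. Then $\mathcal S$ is $\Psi$-isotropic if and only if each $\mathcal S_i$ is $\Psi_i$-isotropic and each $\mathcal S'_h$ lies in $\mathcal X^\perp$. In that case
$$\dim\mathcal S\le1+\ell\dim\mathcal X+\ell(d+1-\dim\mathcal X)=s .$$

Equality holds exactly when $\dim\mathcal S_0=1$, $\mathcal S_1=\dots=\mathcal S_\ell=\mathcal X$, and $\mathcal S_h'=\mathcal X^\perp$ for all $h$. Then $\dim\mathcal X=\dim\mathcal S_1\le1$. So $\mathcal X=\mathcal S_0$ is a line isotropic for all $\Psi_i$. Conversely, each such line gives an invariant isotropic subspace $\mathcal S$ of dimension $s$.

We have obtained a continuous bijection from $\mathcal V$ onto the set of column spaces in question. It is a homeomorphism because $\mathcal V$ is compact. ∎

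**Remark 8.2.** Every real projective algebraic set is homeomorphic to some such $\mathcal V$. A Veronese embedding makes it an intersection of quadrics. The map $[x]\mapsto xx^{\mathsf T}/x^{\mathsf T}x$ identifies projective space with the set $\{P:P=P^{\mathsf T}=P^2,\ \operatorname{tr}P=1\}$. This set lies on the unit sphere of the Frobenius norm, and the quadrics become linear equations in $P$.

*Proof of Theorem 1.4 ii).* The first claim is Corollary 6.6, with $A=I$ or $C=I$ when $n=2$.

The problem belongs to $\exists\mathbb R$. Indeed, take the entries of $B$ and $B^+$ as unknowns. Impose the Penrose equations for the pairs $(B,B^+)$ and $(LBR,\,R'B^+L')$, together with $\operatorname{tr}BB^+=s$.

For hardness we use the following result of Abrahamsen, Adamaszek and Miltzow [17]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=1$ has a solution in $[\frac12,2]^\nu$.

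Given such a system, substitute $x_a=\frac54+\nu y_a$. Add variables $u_0,\dots,u_\nu$ and the equations
$$y_a^2+u_a^2=\frac{9}{16\nu^2}\qquad(1\le a\le\nu).$$
The new system has degree two. It has a solution $(y,u)$ on the unit sphere if and only if the original system has a solution in $[\frac12,2]^\nu$; the variable $u_0$ serves only to adjust the norm. The proof of part i) turns it, in polynomial time, into rational matrices $A,B$ and an integer $s$.

If $j\ge3$, put $A_1=A$ and $A_2=B$, and let all other fixed factors be $I_{2N}$. A solution of rank $s$ exists if and only if the system is solvable. The case $j\le n-2$ reduces to this one by taking adjoints in (1.1). ∎
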